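# Y structures are necessary and sufficient when only the mechanism of the cause is generic

Claude

*Autonomous unpublished manuscript*

## Abstract

A Y structure $W_1\to X\leftarrow W_2$, $X\to Z$ shows that $P(z\mid do(x))=P(z\mid x)$ even if there are hidden variables. The inference rests on Faithfulness, which is usually defended by supposing that every probability table of the true network is generic. We ask which tables need to be generic, and find that only the table of $X$ does. All other mechanisms may be deterministic or tuned to cancel one another, and no time order need be known. We then prove a converse. Under this weak assumption, an independence pattern generated by a DAG, with any number of measured and hidden variables, determines the effect of $X$ on $Z$ if and only if $X$ and $Z$ are independent or the pattern contains a Y structure whose two arms are conditionally independent. Covariate adjustment, the Near-Y structure and the extended Y structure all fail.

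## 1 Introduction

Mani, Spirtes and Cooper (2006) showed that an unconfounded causal relation can be discovered by scoring the DAGs on four measured variables and checking whether a Y structure wins. They assume that the true network is faithful on those variables. They present the Y structure as one sufficient condition, and propose Near-Y structures and measured confounders as next steps.

Under Faithfulness the Y structure has since lost its special status. Fewer independences suffice (Claassen & Heskes, 2011; Mooij & Cremers, 2015), even with selection bias and cycles (Versteeg et al., 2022). Measured confounders can be adjusted for (Entner et al., 2013; Perković et al., 2018), and there is a complete algorithm for identifying effects from a Markov equivalence class (Jaber et al., 2019).

The standard argument for Faithfulness is that it holds for almost all parameters (Meek, 1995; Boeken et al., 2024). That argument perturbs every mechanism at once, including hidden mechanisms about which nothing is known. An investigator may be willing to assume that the assignment of a treatment is not finely tuned, yet unwilling to assume this of the whole organism that receives it. Familiar weakenings of Faithfulness (Zhang & Spirtes, 2008; Raskutti & Uhler, 2018) still constrain the whole network.

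We therefore ask what can be learned about the effects of $X$ when only the table of $X$ is generic. The answer singles out the Y structure. It remains sufficient (Theorem 1), and, with a conditioning set allowed between its arms, it becomes necessary for identifying a nonzero effect (Theorem 2). We know of no earlier version of either result. Our assumption restricts to one table the notion of stability of Pearl (2000). The proofs use two classical devices: an observation of Yule (1903) on mixtures of independent tables, and parity constructions along d-connecting paths, familiar from completeness proofs for d-separation.

Section 2 states the assumption. Section 3 defines the relevant form of the Y structure and gives two examples. Section 4 contains the theorems and proofs. Appendix A shows how to read the criterion from a DAG, and Appendix B discusses zero probabilities.

## 2 Background

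Sets of variables are written in bold, and values in lower case. Every variable has finitely many values, and at least two. The measured variables are $\mathbf O$. We fix distinct $X,Z\in\mathbf O$, put $\mathbf V=\mathbf O\setminus\{X\}$, and assume that every value of $X$ has positive probability. A vertex is its own ancestor and descendant.

### 2.1 The table of X

A *model* is a causal Bayesian network on a superset of $\mathbf O$. Let $U$ be the configuration of the parents of $X$, measured or hidden, and let $p(u)$ be its distribution. Write $\theta(x\mid u)$ for the table of $X$, and put $Q_x(u,\mathbf v)=P(u,\mathbf v\mid do(x))$. The measured distribution is

$$P_\theta(x,\mathbf v)=\sum_u\theta(x\mid u)\,Q_x(u,\mathbf v).\tag{1}$$

The $Q_x$ do not depend on $\theta$, and $\sum_{\mathbf v}Q_x(u,\mathbf v)=p(u)$.

Conversely, any distributions $Q_x$ with a common margin $p$ come from a model. Take a hidden root $U\to X$ and a hidden child of $U$ and $X$ that draws $\mathbf v$, and let each variable of $\mathbf V$ copy its part of that child. We will specify models in this way. The actual table is $\theta_0$, and $P=P_{\theta_0}$.

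### 2.2 d-separation and patterns

A *pattern* is the set of d-separation statements among $\mathbf O$ in some DAG $\mathcal G$ on a superset of $\mathbf O$. We say that $\mathcal G$ *realizes* the pattern. A distribution *has* the pattern if its conditional independences are exactly those statements.

A walk may repeat vertices. It is *open* given $\mathbf C$ if its colliders are in $\mathbf C$ and its interior non-colliders are not. A *trek* is a walk without colliders. A *back-door trek* is a path from $X$ to $Z$ without colliders whose first arc points into $X$. We use five standard facts, in which $A$ and $B$ are single vertices.

- **(F1)** $A$ and $B$ are d-connected given $\mathbf C$ iff an open walk joins them (Koster, 2002).
- **(F2)** They are d-separated iff $\mathbf C$ separates them in the moral graph of the ancestors of $\{A,B\}\cup\mathbf C$ (Lauritzen et al., 1990). Hence, if adding $X$ to $\mathbf C$ destroys a d-separation, $X$ is not one of those ancestors.
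- **(F3)** If both $\mathbf C$ and $\mathbf C\cup\{X\}$ d-separate $A$ from $B$, then $\mathbf C$ d-separates $X$ from $A$ or from $B$ (Pearl, 1988).
- **(F4)** The independences of a distribution or pattern are determined by those between single variables (Matúš, 1992).
- **(F5)** Every DAG has a strictly positive binary distribution whose independences are exactly its d-separations (Meek, 1995; see also Boeken et al., 2024).

### 2.3 Stability at X

**Definition 1 ($X$-stability).** A model is *$X$-stable* if every conditional independence of $P$ holds in $P_\theta$ for all $\theta$ near $\theta_0$.

Faithfulness over $\mathbf O$ implies $X$-stability, since a d-separation holds for every table. Lemma 1 below shows that $X$-stability holds for almost every table of $X$, *whatever the other tables are*.

**Definition 2 (Determined effect).** A pattern *determines the effect* of $X$ on $Z$ if, for every $P$ that has the pattern, all $X$-stable models with measured distribution $P$ agree on $P(z\mid do(x))$ for all $x,z$.

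The graphs of these models are unrestricted, and need not realize the pattern.

## 3 Y witnesses

### 3.1 Definition

**Definition 3 (Y witness).** Variables $W_1,W_2$ and a possibly empty set $\mathbf C$, disjoint and contained in $\mathbf V\setminus\{Z\}$, form a *Y witness* in a distribution or pattern if

- **(Y1)** $W_1\perp W_2\mid\mathbf C$;
- **(Y2)** $(W_1,W_2,\mathbf C)\perp Z\mid X$;
- **(Y3)** $W_1\not\perp W_2\mid\mathbf C,X$.

An embedded pure Y structure in the sense of Mani et al. gives a Y witness with $\mathbf C$ empty.

### 3.2 Two examples

**A tuned table at $X$.** Let $W_1,W_2$ and a hidden $H$ be roots with values in $\{0,1\}$, and let $H$ be the only parent of $Z$. Let $X$ take the values $0,1,2$ with probabilities
$$a,\quad(1-a)b,\quad(1-a)(1-b),\qquad\text{where } a=\tfrac{1+w_1+w_2}{4},\ b=\tfrac{1+h}{3}.$$
Each entry is a function of $(w_1,w_2)$ times a function of $h$, so (Y2) holds. For almost every choice of the other tables, $W_1,W_2$ form a Y witness and $X\not\perp Z$. Yet $X$ has no effect on $Z$. Thus making every table *except* that of $X$ generic does not justify the inference.

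**The extended Y structure.** Under Faithfulness, the pattern consisting only of $W_1\perp W_2$ and $W_1\perp Z\mid X$ yields $P(z\mid do(x))=P(z\mid x)$ (Mooij & Cremers, 2015). Under $X$-stability it does not. Let all variables be $\pm1$, let $U$ be fair, and put $\epsilon=1/10$ and
$$Q_x(u,w_1,w_2,z)=\tfrac1{16}\big[(1+\epsilon xw_1)(1+\epsilon uz)+\epsilon w_2(u+z)\big].$$
Summing over $z$, and separately over $w_2$, shows that both independences hold for every $\theta$. Also $\mathbb E[Z\mid do(x)]=0$. If $X=U$ with probability $3/4$, then
$$P=\tfrac1{16}\big[1+\epsilon xw_1+\tfrac\epsilon2xw_2+\tfrac\epsilon2xz+\epsilon w_2z+\tfrac{\epsilon^2}2w_1z\big],$$
so $\mathbb E[Z\mid x]=\epsilon x/2\neq0$.

To see that the model is $X$-stable, we check that $P$ has no other independence. Each conditional table of two variables is proportional to $k+\alpha a+\beta b+rab$, where $r$ is their coefficient above, $k\ge0.9$ and $|\alpha\beta|\le0.04$. Independence requires $kr=\alpha\beta$, which excludes the four pairs with $r\ge0.05$. For $(W_1,W_2)$ we have $r=0<\alpha\beta$ when a nonempty conditioning set takes the value 1 throughout. For $(W_1,Z)$ we have $r>0\ge\alpha\beta$ given nothing, given $W_2$, and given $(X,W_2)=(1,-1)$.

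## 4 Y witness theorems

### Sufficiency

**Lemma 1.** *Fix the graph and all tables except that of $X$. The model is $X$-stable for Lebesgue almost every $\theta_0$. In an $X$-stable model, every independence of $P$ holds in $P_\theta$ for every table $\theta$.*

*Proof.* By (1), each of the finitely many independence statements is a system of polynomial equations in $\theta$. On the product of simplices, a polynomial vanishes either identically or on a null set. Every neighborhood of $\theta_0$ has positive measure. □

**Lemma 2.** *In a convex set of nonnegative matrices of rank at most one, either all members have the form $\alpha(a)f(b)$ with a common probability vector $\alpha$, or all have the form $f(a)\beta(b)$ with a common probability vector $\beta$.*

*Proof.* Each nonzero member is a positive multiple of $\alpha\beta^{\mathsf T}$ for probability vectors $\alpha,\beta$. Distinct probability vectors are linearly independent, so two members differing in both factors would have a midpoint of rank two. If two members differ in $\alpha$, they therefore share $\beta$. Every other nonzero member differs in $\alpha$ from one of them, and so has the same $\beta$. □

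**Theorem 1.** *If an $X$-stable model has a Y witness in $P$, then $P(z\mid do(x))=P(z\mid x)$ for all $x,z$. Moreover, under $do(x)$, $Z$ is independent of the true parents of $X$. In place of (Y3) it suffices to assume the weaker condition*

**(Y3′)** *for some $\mathbf c$ with $P(\mathbf c)>0$, neither $W_1\perp(W_2,X)$ nor $W_2\perp(W_1,X)$ holds given $\mathbf c$.*

*Proof.* Fix $\mathbf c$ as in (Y3′), and write $\mathbf W=(W_1,W_2,\mathbf C)$. By (Y1), (1) and Lemma 1, Lemma 2 applies to the matrices $P_\theta(w_1,w_2,\mathbf c)$. After exchanging $W_1$ and $W_2$ if necessary, there is an $\alpha$ with
$$P_\theta(w_1,w_2,\mathbf c)=\alpha(w_1)P_\theta(w_2,\mathbf c)\quad\text{for all }\theta.$$
For a measure $\mu$ on $\mathbf W$, let $\Delta\mu$ be the matrix $\mu(w_1,w_2,\mathbf c)-\alpha(w_1)\mu(w_2,\mathbf c)$. Put $d_x(u)=\Delta Q_x(u,\cdot)$. Then
$$\sum_{u,x}\theta(x\mid u)\,d_x(u)=0\quad\text{for all }\theta.$$
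Changing one row of $\theta$ shows that $d_x(u)=d(u)$ does not depend on $x$. Hence $\sum_ud(u)=0$. If $d$ were identically zero, (1) would give $P(x,w_1,w_2,\mathbf c)=\alpha(w_1)P(x,w_2,\mathbf c)$, contrary to (Y3′). So $d\not\equiv0$.

Now fix any $x$. By (Y2), Lemma 2 applies to the matrices $P_\theta(x,\mathbf w,z)$ indexed by $\mathbf w$ and $z$. These include each $Q_x(u,\mathbf w,z)$, because a table may assign the value $x$ at $u$ and nowhere else.

Suppose the common factor is a distribution $\mu$ on $\mathbf W$. Then $Q_x(u,\mathbf w)=p(u)\mu(\mathbf w)$, so $d(u)=p(u)\Delta\mu$. Summing over $u$ gives $\Delta\mu=0$ and hence $d\equiv0$, a contradiction.

The common factor is therefore a distribution $\beta$ on $Z$, and $Q_x(u,z)=p(u)\beta(z)$. Thus $P(z\mid do(x))=\beta(z)$, and by (1) also $P(z\mid x)=\beta(z)$. □

**Corollary 1.** *Suppose that, in the large sample limit, a score prefers DAGs that can represent $P$ to those that cannot, and among the former prefers fewer parameters. If the model is $X$-stable and the Y structure scores highest in the limit among DAGs on $\{W_1,W_2,X,Z\}$, then $X$ is an ancestor of $Z$ and $P(z\mid do(x))=P(z\mid x)$.*

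*Proof.* A complete DAG represents the distribution of the four variables, so the winner does too. This gives (Y1) and (Y2). If $W_i\perp(W_{3-i},X)$, the arc $W_i\to X$ could be deleted, so (Y3′) holds. Similarly $X\not\perp Z$, since otherwise $X\to Z$ could be deleted. By Theorem 1, $P(z\mid do(x))$ equals $P(z\mid x)$ and so varies with $x$. □

This obtains the causal conclusion of Theorem 4 of Mani et al. from one generic table, with "unconfounded" read as a statement about distributions.

### Back-door treks

We next show that $X$ can secretly influence its apparent ancestors, in a way that no change to its table exposes through a lost independence.

**Lemma 3.** *Let $P$ be a strictly positive distribution on all vertices of $\mathcal G$ that factorizes according to $\mathcal G$. Let $\mathbf A$ be the parents and $\mathbf N$ the non-descendants of $X$. Suppose that $|g(\mathbf a)|\le1$, that $\mathbb Eg=0$, and that $P(\mathbf n)(1+tg(\mathbf a))$ factorizes according to the subgraph on $\mathbf N$ for all $|t|<1$. Let $|e_x|\le1$ and $\sum_xP(x)e_x=0$.*

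*Then for all small $\lambda\ge0$ there is a model with distribution $P$ and a positive table for $X$, in which every $P_\theta$ factorizes according to $\mathcal G$ and*
$$P(z\mid do(x))=\sum_{\mathbf a}P(\mathbf a)\big(1+\lambda e_xg(\mathbf a)\big)P(z\mid x,\mathbf a).\tag{2}$$

*Proof.* Let $U$ be hidden, with the same distribution $p$ as $\mathbf A$. After $X$ is drawn, $\mathbf A$ usually copies $U$ but is occasionally drawn afresh:
$$Q_x(u,\mathbf v)=p(u)\big[(1-\lambda)1_{\mathbf a=u}+\lambda P(\mathbf a)(1+e_xg(\mathbf a))\big]P(\mathbf v\mid x,\mathbf a).$$
Summing over $u$ gives (2). With $\bar\theta(x)=\sum_up(u)\theta(x\mid u)$, equation (1) becomes
$$P_\theta(x,\mathbf v)=P(\mathbf n)\,f(x,\mathbf a)\prod_DP(d\mid\mathrm{pa}(D)),$$
where $D$ ranges over the proper descendants of $X$ and
$$f(x,\mathbf a)=(1-\lambda)\theta(x\mid\mathbf a)+\lambda\bar\theta(x)(1+e_xg(\mathbf a)).$$
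We have $\sum_xf=1+tg$ with $t=\lambda\sum_x\bar\theta(x)e_x$. So $P_\theta$ factorizes according to $\mathcal G$, with margin $P(\mathbf n)(1+tg)$ on $\mathbf N$ and conditional $f/(1+tg)$ for $X$. Finally take
$$\theta_0(x\mid\mathbf a)=\frac{P(x\mid\mathbf a)-\lambda P(x)(1+e_xg(\mathbf a))}{1-\lambda}.$$
For small $\lambda$ this is a positive table. It has $\bar\theta_0(x)=P(x)$, and hence $f=P(x\mid\mathbf a)$. □

For example, let $P$ be *any* positive distribution faithful to the Near-Y structure, which is the Y structure with $W_1\to Z$ added. Choose $x,z$ such that $P(z\mid x,w_1)$ varies with $w_1$, and let $g(w_1)$ be this function minus its mean. Lemma 3 gives $X$-stable models in which adjustment for $W_1$ errs by $\lambda e_x\mathbb Eg^2$.

**Lemma 4.** *If some DAG realizing a pattern has a back-door trek, the pattern does not determine the effect, even among strictly positive distributions.*

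*Proof.* Let the trek be $X,T_1,\dots,T_k=Z$. Take a binary distribution as in (F5). Independently of it, append to each $T_i$ a sign $\beta_i$, where the signs form a Markov chain with $\beta_1$ fair and $\beta_{i+1}=\beta_i$ with probability $3/4$.

A Markov chain factorizes along any orientation of its path that has no collider. So the resulting $P$ factorizes according to the DAG. It retains every dependence of the binary distribution, and therefore has the pattern on $\mathbf O$.

Multiplying by $1+t\beta_1$ leaves the signs a Markov chain, so Lemma 3 applies with $g=\beta_1$. Its models are $X$-stable, and by (2),
$$\mathbb E[\beta_k\mid do(x)]=\lambda e_x\mathbb E[\beta_1\beta_k]=\lambda e_x2^{1-k}.$$
Choosing $e_x\ne0$ makes this vary with $\lambda$. □

### Patterns without a back-door trek

Given $\mathcal G$, let $\mathbf S$ be the set of vertices with a directed path to $Z$ that does not contain $X$. Let $\mathbf D$ be the set of descendants of $\mathbf S$, and let $\mathbf F=\mathbf V\setminus\mathbf D$.

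**Lemma 5.** *If $\mathcal G$ has no back-door trek, then no ancestor of $X$ lies in $\mathbf D$, and $X$ d-separates $\mathbf F$ from $Z$.*

*Proof.* If $\mathbf S$ contained ancestors of $X$, the last of them in a topological order would be the top of a back-door trek. This proves the first claim. The complement $\mathbf K$ of $\mathbf D$ is closed under taking parents, and the parents of $\mathbf S$ lie in $\mathbf S\cup\{X\}$. So $\mathbf K\cup\mathbf S$ is closed under taking parents, and $X$ separates $\mathbf K\setminus\{X\}$ from $\mathbf S$ in its moral graph. □

**Context 1.** $\mathcal G$ realizes a pattern that has no Y witness. In $\mathcal G$, $X$ is an ancestor of $Z$ and there is no back-door trek.

In this context we construct two models that share a distribution and disagree on the effect. The variables of $\mathbf F$ will learn about $X$ from $X$ itself. Other variables may learn about it from its hidden parent $U$. The variable $Z$ will depend on $U$ only on occasions when nothing else in $\mathbf V$ does.

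**Step 1: segments.** For each d-connected triple $(A,B\mid\mathbf C)$ in $\mathbf O$, choose an open walk.

- If it avoids $X$, keep it as a *free walk*.
- Otherwise keep the piece from $A$ to the first visit to $X$, and the piece from the last visit to $B$, omitting a piece of length zero.
- If there are two pieces, both into $X$, and $X\notin\mathbf C$, then the walk leaves its first visit along an arc out of $X$ and meets a collider before returning. Keep also the directed piece from $X$ to the first such collider.

The kept pieces, read starting from $X$, are the *segments*. Each ends at a measured vertex, has only measured colliders, and never returns to $X$. Since vertices may repeat, statements about a walk refer to positions on it.

A segment is *outgoing* if its first arc points out of $X$, and *incoming* otherwise. An incoming segment begins with a maximal run $X\leftarrow K_1\leftarrow\dots\leftarrow K_r\leftarrow H$, with $r\ge0$. We call $K_1,\dots,K_r$ its *neck* and $H$ its *source*.

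An incoming segment is an *$X$-segment* if, at or after the source and before any vertex of $\mathbf D$, it has a measured position that is not a collider. The far end counts as such a position. Otherwise it is a *$U$-segment*. A $U$-segment $j$ must enter $\mathbf D$. It does so along an arc into its first vertex $D_j\in\mathbf D$. Fix an ancestor $S_j\in\mathbf S$ of $D_j$.

**Step 2: a reference law.** Let $X$ take values $\pm1$. Every other vertex is a tuple of coordinates. Given $X=x$, the following systems of coordinates are independent.

1. The colliders of each segment or free walk cut it into treks, which receive independent fair signs $\beta_1,\beta_2,\dots$. The $i$th collider holds $\beta_i\beta_{i+1}$. Every other position is a *carrier* and holds the sign of its trek, except for $X$ and the necks of $U$-segments. For segment $j$ write $\chi_j=\beta_1$. If $j$ is outgoing, $\chi_j$ has mean $\gamma_jx$ instead of being fair, where $\gamma_j\in[0,1]$.
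2. Each $S\in\mathbf S$ draws a fair bit $\varphi_S\in\{0,1\}$, which all its descendants hold. Write $\varphi_j=\varphi_{S_j}$. Note that $Z$ holds every $\varphi_S$.
3. On one fixed directed path from $X$ to $Z$, all vertices after $X$ hold a common symbol $\rho$, equal to $x$ with probability $\eta$ and to 0 otherwise.
4. The neck of each $U$-segment $j$ holds a *flag* $\tau_j$, equal to 0.

Call this law $R_x$. Each vertex can compute its coordinates from its parents and private noise. So $R_x$, combined with any distribution of $X$, factorizes according to $\mathcal G$ with the arcs into $X$ removed.

For an incoming segment $j$, a set $\mathbf T\subseteq\mathbf V$ *sees* $\chi_j$ if it contains a carrier of $j$ and every collider before the first such carrier. In that case $\chi_j$ is a function of $\mathbf T$. Otherwise some initial run of the signs can be flipped without changing $\mathbf T$, so under $R_x$ the sign $\chi_j$ is independent of $\mathbf T$ and the bits $\varphi$ jointly. We also have:

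$$\text{if $\mathbf T$ sees $\chi_j$ for a $U$-segment $j$, then $\mathbf T$ holds $\varphi_j$.}\tag{3}$$

Indeed, no measured carrier precedes $D_j$. Follow the segment from $D_j$ to the first collider at or after it, or to the far end if there is none. This run is directed, and $\mathbf T$ contains either a carrier on it or the collider that ends it.

**Step 3: the two models.** Let $U$ be a fair sign, and let $\theta_0$ set $X=U$ with probability $3/4$. Independently draw an index $J$, equal to each incoming segment $j$ with probability $\delta_j$ and to 0 with the remaining probability $\delta_0$. Given $u$ and $x$, generate the coordinates as in $R_x$, with these changes:

- if $J$ is an $X$-segment, set $\chi_J=x$;
- if $J$ is a $U$-segment, set $\tau_J=x$, and if $\varphi_J=0$ also set $\chi_J=u$.

The law of $\mathbf T\subseteq\mathbf V$ given $u,x$ and $J=j$ is then
$$q_j(\mathbf t\mid u,x)=R_x^j(\mathbf t)\,(1+h_j).\tag{4}$$
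Here $R^j_x$ is $R_x$ with the constant $\tau_j$, if there is one, changed to $x$. If $\mathbf T$ sees $\chi_j$, then $h_j=x\chi_j$ for an $X$-segment and $h_j=u\chi_j(1-\varphi_j)$ for a $U$-segment. Otherwise, and for $j=0$, $h_j=0$.

Finally, give $Z$ one more coordinate $\zeta$. It is 0 unless $\rho\ne0$ and every $\varphi_S=1$. On that event, model $M_1$ sets $\zeta=u$, while model $M_0$ draws a fresh sign equal to $x$ with probability $3/4$.

On that event no other coordinate uses $U$, and at $\theta_0$ we have $P(U=x\mid X=x)=3/4$. So the two models have the same measured distribution $P$. But
$$\mathbb E[\zeta\mid do(x)]=0\ \text{ in }M_1,\qquad\mathbb E[\zeta\mid do(x)]=\eta\,2^{-|\mathbf S|-1}x\ \text{ in }M_0.\tag{5}$$

**Lemma 6.** *In Context 1, both models satisfy every independence of the pattern, for every $\theta$.*

*Proof.* By (F3), (F4) and contraction, it suffices to treat three kinds of statement in the pattern, with $A,B,\mathbf C$ in $\mathbf V$:

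- (I) $A\perp B\mid\mathbf C,X$;
- (II) $A\perp X\mid\mathbf C$;
- (III) $A\perp B\mid\mathbf C$, where $A$ and $B$ are d-connected given $\mathbf C\cup\{X\}$.

Let $\mathbf T=\{A,B\}\cup\mathbf C$, omitting $B$ throughout in kind (II). In kinds (I) and (III), no walk avoiding $X$ and open given $\mathbf C$ joins $A$ to $B$. Consequently each $R_x$ satisfies $A\perp B\mid\mathbf C$. We ignore $\zeta$ until the end of the proof.

*Segments that matter.* Let $j$ be incoming. Say that $j$ *needs* $A$ if $\mathbf T$ sees $\chi_j$ and $\mathbf T\setminus\{A\}$ does not. Say that $j$ *reaches* $A$ if an initial piece of $j$ ends at $A$ and is open given $\mathbf C$. Call $j$ *marked* if $\mathbf C$ holds $\tau_j$. Then:

- (a) no segment needs both $A$ and $B$;
- (b) no segment reaches both $A$ and $B$;
- (c) if $j$ is unmarked, and $j$ needs $A$ or $A$ holds $\tau_j$, then $j$ reaches $A$. The same holds for $B$.

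To prove these, suppose $\mathbf T$ sees $\chi_j$, and let $\pi$ run from the first carrier of $j$ to its first carrier in $\mathbf T$. The positions of $\pi$ in $\mathbf T$ are exactly its colliders and its last position. These suffice to see $\chi_j$, so they include every needed vertex. If they included both $A$ and $B$, a piece of $\pi$ would be an open walk between them. This proves (a). It also proves (c), because the flag of an unmarked segment lies on a neck that avoids $\mathbf C$. For (b), the stretch between the ends of the two initial pieces would be an open walk between $A$ and $B$.

Fix a value $\mathbf c$. By (1), the independence holds at $(\mathbf c,x)$ for every $\theta$ if, possibly after exchanging $A$ and $B$,
$$Q_x(u,a,b,\mathbf c)=\alpha(a)\,Q_x(u,b,\mathbf c)\quad\text{with $\alpha$ not depending on $u$.}\tag{6}$$

*Values $\mathbf c$ with a nonzero flag.* Such a value determines both $J=j$ and $X=x$. Kind (II) is then trivial. For the other kinds, (a) lets us assume that $j$ does not need $A$. By (3), $h_j$ is then a function of $(u,b,\mathbf c)$. So (6) holds with $\alpha=R^j_x(\cdot\mid\mathbf c)$. Only one $x$ contributes, so this settles kind (III) as well as kind (I).

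*Values $\mathbf c$ with no nonzero flag.* Only $j=0$ and unmarked segments contribute. If such a $j$ is 0 or does not reach $A$, then (c), (3) and (4) give
$$q_j(a,b,\mathbf c\mid u,x)=R_x(a\mid\mathbf c)\,q_j(b,\mathbf c\mid u,x).\tag{7}$$

In kind (I), a piece reaching $A$ and a piece reaching $B$ would join at the collider $X$ to form an open walk. So one of them, say $A$, is reached by no incoming segment, and (7) gives (6).

In kind (II), no incoming segment reaches $A$, and $R_x(a\mid\mathbf c)$ does not depend on $x$. So (6) holds with one $\alpha$ for both values of $x$, as required.

In kind (III), $X$ is not an ancestor of $\mathbf T$, by (F2). So $R_x(\mathbf t)=R(\mathbf t)$ does not depend on $x$. If $\mathbf T$ does not hold the flag of a $U$-segment $j$, then $q_j$ does not depend on $x$ and averages over $u$ to $R(\mathbf t)$. Call the remaining unmarked incoming segments *active*. If no active segment reaches $A$, then by (7) the contribution of every $j$ to $P_\theta(a,b,\mathbf c)$ is $R(a\mid\mathbf c)$ times a function of $(b,\mathbf c)$, and we are done. The same holds for $B$. We show that otherwise there is a Y witness.

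Let an active segment reach $A$. We choose a position $W_1$ on it.

- If it is a $U$-segment, its neck contains $A$ or $B$. By (b) and (c), the neck contains $A$. Take that position as $W_1$.
- If it is an $X$-segment, take the earlier of two positions: the end of the open piece reaching $A$, and a position that makes it an $X$-segment.

In both cases $W_1\in\mathbf F\setminus\mathbf C$. The piece from $X$ to $W_1$ avoids $\mathbf D$, so it is open given $\mathbf C'=\mathbf C\cap\mathbf F$. If $W_1\neq A$, it is a non-collider at or after the source on the open piece reaching $A$. It is then an ancestor of $\{A\}\cup\mathbf C$, joined to $A$ by an open walk. So in the moral graph of the ancestors of $\mathbf T$, with $\mathbf C$ deleted, $W_1$ lies in the component of $A$.

Choose $W_2$ in the same way from an active segment reaching $B$. By (F2), $W_1$ and $W_2$ lie in different components. The ancestors of $\{W_1,W_2\}\cup\mathbf C'$ are ancestors of $\mathbf T$ and avoid $\mathbf D$, so they meet $\mathbf C$ only in $\mathbf C'$. By (F2) again, $\mathbf C'$ d-separates $W_1$ from $W_2$. The two pieces join at $X$ to form a walk open given $\mathbf C'\cup\{X\}$. Lemma 5 gives (Y2). So $W_1,W_2,\mathbf C'$ form a Y witness, contrary to Context 1.

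*Restoring $\zeta$.* In kind (III), $Z\notin\mathbf T$, since $X$ is not an ancestor of $\mathbf T$. In the other kinds, the law of $\zeta$ depends only on $u$, $x$ and the other coordinates of $Z$. So (6) survives unless $A=Z$. Suppose that $A=Z$.

In kind (II), $\mathbf C$ blocks the fixed directed path from $X$ to $Z$, and so holds $\rho$. If $\rho=0$ in $\mathbf c$, then $\zeta=0$. Otherwise $\mathbf c$ determines $X$. Either way the independence survives.

In kind (I), if some $\varphi_S$ is 0 in $\mathbf c$, then $\zeta=0$. So suppose that all bits $\varphi_S$ held by $\mathbf C$ equal 1. Any $\varphi_S$ held by $B$ is also held by $\mathbf C$, which must block the trek from $B$ through $S$ to $Z$. By (3) and (4), applied to $\{B\}\cup\mathbf C$, the quantity $Q_x(u,b,\mathbf c)$ therefore does not depend on $u$. With $\zeta$ included, the right side of (6) becomes a function of $(u,z)$ times a fixed function of $b$. Every mixture over $u$ is again a product. □

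**Lemma 7.** *For almost all parameters $(\gamma,\delta,\eta)$, $P$ has no independence outside the pattern.*

*Proof.* $P$ is polynomial in the parameters. By (F4), it suffices to make each d-connected triple $(A,B\mid\mathbf C)$ dependent at one parameter value. Set to zero $\eta$ and the parameters of all segments not kept for this triple.

If the chosen walk is free, then given $\mathbf C$ its two end signs are fair and determine each other.

Otherwise, let $j$ be a kept segment ending at $A$ or $B$. Its sign $\chi_j$ is a function of that endpoint and $\mathbf C$. The set $\mathbf C$ holds neither its flag nor the sign of any of its carriers, and its collider coordinates are fair signs independent of $U,X,J$, the $\chi$'s and the $\varphi$'s. Condition on a value $\mathbf c$ in which all bits $\varphi$ are 0. If $j$ is outgoing with $\gamma_j=1$, or incoming with $J=j$, then the mean of $\chi_j$ given $x$ and $\mathbf c$ is $\kappa_jx$ with $\kappa_j>0$. Indeed, $\kappa_j=\frac12P(\varphi_j=0\mid\mathbf c)$ for a $U$-segment, and $\kappa_j=1$ otherwise. There are three cases.

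1. *One endpoint is $X$.* Set the parameter of the single segment $j$ to 1. Then $\chi_j$ depends on $X$ given $\mathbf c$.
2. *There are two end segments $j,k$, and $j$ is outgoing.* Here $X\notin\mathbf C$. Set both parameters to 1. Then $\chi_j=X$, and $\chi_k$ depends on $X$ given $\mathbf c$.
3. *There are two end segments $j,k$, both incoming.* Either $X\in\mathbf C$, or we set $\gamma=1$ on the third kept segment. In both cases $\mathbf c$ determines $X=x$. Set $\delta_j=\delta_k=1/2$. Given $\mathbf c$, the signs $\chi_j,\chi_k$ have nonzero means $\kappa_jx/2$ and $\kappa_kx/2$. Their product has mean zero, since the one not selected by $J$ is an independent fair sign.

In each case $A\not\perp B\mid\mathbf C$. □

**Theorem 2.** *A pattern determines the effect of $X$ on $Z$ if and only if it contains $X\perp Z$ or has a Y witness. When it does, $P(z\mid do(x))=P(z\mid x)$.*

*Proof.* A Y witness suffices by Theorem 1. If $X\perp Z$, apply Lemmas 1 and 2 to the matrices $P_\theta(x,z)$. The distribution of $X$ varies with $\theta$, so that of $Z$ does not. Taking the table that always assigns $x$ gives $P(z\mid do(x))=P(z)$.

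Conversely, suppose that the pattern does not contain $X\perp Z$ and has no Y witness, and let $\mathcal G$ realize it. If $\mathcal G$ has a back-door trek, Lemma 4 applies. Otherwise the path that d-connects $X$ and $Z$ is directed from $X$ to $Z$, so Context 1 holds. Choose parameters as in Lemma 7 with $\eta>0$. By Lemmas 6 and 7, $P$ has the pattern and both $M_0$ and $M_1$ are $X$-stable. By (5), they disagree on the effect. □

## 5 Discussion

Theorem 1 and the first example of Section 3.2 settle which mechanisms the Y inference relies on. Making a set of tables generic justifies it in all networks if and only if the set contains the table of $X$. Theorem 2 shows that no other rule based on the pattern alone identifies more effects at this level of assumption.

Independences that are redundant under Faithfulness thus acquire a role. Mooij and Cremers (2015) found in simulations that testing for the full Y structure gave better precision than testing for the extended one. Our results concern exact discrete distributions and do not explain that finite sample finding, but they show that the two rules rest on different assumptions.

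Theorem 2 is a statement about patterns, and ranges over all finite state spaces and all distributions with the pattern. Further information about a particular distribution, such as strict positivity, can identify more. We have not characterized the strictly positive case for all patterns, although Appendix A does so for patterns of DAGs on the measured variables. It also remains to find which effects become identifiable when a larger specified set of tables is generic.

## A Appendix: Reading the criterion from a DAG

**Corollary 2.** *The pattern of a DAG $\mathcal G$ on $\mathbf O$ determines the effect of $X$ on $Z$ if and only if*

1. *$\mathcal G$ has no back-door trek, and*
2. *$X$ is not an ancestor of $Z$, or some ancestor of $X$ (possibly $X$) is an unshielded collider.*

*The criterion is the same if only strictly positive distributions are admitted.*

*Proof.* Assume both conditions. If $X$ is not an ancestor of $Z$, then $X\perp Z$. Otherwise take an unshielded $W_1\to K\leftarrow W_2$ with $K$ an ancestor of $X$ and $W_2$ later than $W_1$ in a topological order. Let $\mathbf C$ be the parents of $W_2$. Then (Y1) and (Y3) hold, and Lemma 5 gives (Y2).

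If condition 1 fails, use Lemma 4. If condition 2 fails, the subgraph on the ancestors of $X$ has no unshielded collider, so its skeleton is chordal. Maximum cardinality search from $X$ reorients it acyclically, without unshielded colliders and with $X$ first (Tarjan & Yannakakis, 1984). No arc enters this subgraph from outside. The new DAG therefore has the same adjacencies and unshielded colliders as $\mathcal G$, and so the same pattern (Verma & Pearl, 1991).

In the new DAG, $X$ is a root d-connected to $Z$, so there is a directed path $X\to T\to\dots\to Z$, possibly with $T=Z$. Add a hidden root $L$ with children $X$ and $T$. Summing over $L$ gives a distribution that factorizes as before, because $X$ has no other parent and is a parent of $T$. By (F5), the pattern is unchanged. There is now a back-door trek, and Lemma 4 applies. □

## B Appendix: Zero probabilities

The construction in Context 1 uses zero probabilities, and in general it must. Consider $X\to M\to Z$, together with $X\leftarrow H_i\to W_i\leftarrow L_i\to Z$ for $i=1,2$, where the $H_i$ and $L_i$ are hidden. No measured variable is d-separated from $Z$ by $X$, so there is no Y witness for $Z$.

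However, $W_1,W_2$ form a Y witness for $M$, so $P(m\mid do(x))=P(m\mid x)$ in every $X$-stable model whose distribution has this pattern. The pattern also contains $X\perp Z\mid M$. Apply Lemma 2 to $P_\theta(x,z,m)$ for fixed $m$. If $P$ is strictly positive, $m$ occurs under every intervention on $X$, so the common factor cannot be on the side of $X$. Hence $P(z\mid m,do(x))=P(z\mid m)$, and $P(z\mid do(x))=P(z\mid x)$.
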